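# BarStop: how many runs it takes to rank agents whose error bars are disjoint

Claude

*Autonomous unpublished manuscript*

## Abstract

How many runs are needed to rank $L$ randomized agents by mean score, when all we know is that the scores have finite variances? An exact comparison of means is impossible in this model. We therefore require that, with probability $1-\alpha$, any two agents whose true error bars $\mu\pm\delta\sigma$ are disjoint be put in the right order. No bound on $\sigma$ is given. We introduce BarStop, a group sequential procedure with this non-asymptotic guarantee.

Let $n_*=\log(L/\alpha)/\log(1+\delta^2)$. Up to additive terms depending only on $\delta$, BarStop never runs an agent more than $2n_*$ times, and it averages at most $n_*$ runs per agent when all the bars are disjoint. For fixed $\delta$ and $\alpha\to0$, we prove that this average is minimax optimal among instances with disjoint bars, and that a non-adaptive design needs $(2-o(1))n_*$ runs per agent. On these instances, adaptive stopping therefore saves asymptotically exactly half of the runs. For fixed $L$, no instance allows a larger saving, however far apart the agents are.

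The same tools give a sharp $n$-sample form of Cantelli's inequality. They also give finite-sample power and early acceptance guarantees for a sequential test of equality of distributions.

## 1 Introduction

Comparing randomized algorithms requires several runs of each. When a run takes days, as in deep reinforcement learning, one would like to stop as soon as the ranking is known. Mathieu et al. (2024) designed AdaStop for this purpose. It combines permutation tests, interim analyses and a step-down correction, and it assumes no more than finite variances.

The finite-sample statement of that paper concerns equality of distributions, whereas its users want to know which agent has the larger mean. For means, the authors give an asymptotic result. They leave open the non-asymptotic control of directional error, power and early acceptance, and they expect finite-sample results on means to need bounded or sub-Gaussian scores. The question that motivates their work, how many runs are enough, thus remains unanswered in their model.

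Part of the obstacle cannot be removed. An outcome too rare to be observed can move a mean arbitrarily far (Bahadur and Savage, 1956). However, such an outcome increases the standard deviation much more than it moves the mean. This suggests asking for the right order only when the gap is a prescribed fraction of the unknown standard deviations:
$$\mu_j-\mu_i>\delta(\sigma_i+\sigma_j).$$
With this requirement, the question has a sharp answer. Write $h=\log(1+\delta^2)$.

- **An upper bound (Theorem 1).** With probability $1-\alpha$, BarStop orders all such pairs correctly. If $m$ agents have a bar that meets another bar, it uses at most $(L+m)\log(L/\alpha)/h+O_\delta(L)$ runs in expectation.
- **Lower bounds (Theorem 2).** On every instance, every correct procedure runs every agent at least $(\log(1/\alpha)-2)/h$ times in expectation. The $\log L$ term is needed in the worst case. As $\alpha\to0$, non-adaptive designs cost twice as much as BarStop does on instances with $m=0$.
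- **Power and early acceptance (Theorem 3).** For hypotheses of equal distributions, we give a sequential test and an explicit rule for its budget, valid for all finite variances.

Section 2 defines the problem. Section 3 reviews related work and introduces the building blocks. Section 4 presents the procedures and their guarantees, and Section 5 gives numerical values. Appendix A lists the notation, and Appendices B to E contain the proofs.

## 2 Comparing means through error bars

### 2.1 Definitions

A **run** of agent $i\in\{1,\dots,L\}$ produces a **score** with law $P_i$, mean $\mu_i$ and standard deviation $\sigma_i<\infty$. All runs are independent. The tuple $(P_1,\dots,P_L)$ is an **instance**. Throughout, $L\ge2$, $\delta>0$, $0<\alpha\le1/2$, and
$$h=\log(1+\delta^2),\qquad \rho=\frac{\delta}{\sqrt{1+\delta^2}},\qquad \Lambda=\log\frac L\alpha .$$
Note that $1-\rho^2=e^{-h}$.

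The **bar** of agent $i$ is $I_i=[\mu_i-\delta\sigma_i,\ \mu_i+\delta\sigma_i]$. An agent is **isolated** if its bar meets no other bar, and **overlapping** otherwise. An instance is **separated** if all its agents are isolated.

A **procedure** chooses which agent to run next, using past scores and possibly external randomness. It stops almost surely and returns a total order. We write $T_i$ for the number of runs of agent $i$, and $T=\sum_iT_i$. The procedure is **non-adaptive** if the $T_i$ are constants fixed in advance.

**Definition 1.** A procedure is *$(\delta,\alpha)$-correct* if, on every instance, the following holds with probability at least $1-\alpha$: for all $i,j$ such that $I_i$ lies strictly to the left of $I_j$, agent $i$ is ranked below agent $j$.

This is a family-wise bound on directional errors. It involves no unit of measurement. For $\delta=1$, the bars are the population version of the usual "mean ± standard deviation" bands.

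### 2.2 Limitations

Definition 1 says nothing about two agents whose bars overlap. It also refers to the true standard deviations, which can be much larger than the observed ones. Some such concession is necessary, since the lower bound in Theorem 2(a) diverges as $\delta\to0$.

The additive constant in Theorem 1 is not small, so the saving of one half is an asymptotic statement. We consider a single task. Finally, our guarantees concern new procedures, and they do not transfer to AdaStop itself.

## 3 Confidence bounds to compare agents

### 3.1 Literature overview

**Evaluation of agents.** Colas et al. (2018) choose the number of runs by a power analysis of classical tests. Agarwal et al. (2021) recommend bootstrap intervals. Neither approach has a finite-sample guarantee over all finite-variance laws.

**Ranking and selection.** The idea of exempting small gaps goes back to Bechhofer (1954); see Hong et al. (2021) for a survey. The classical finite-sample guarantees assume Gaussian scores, and Dong and Zhu (2017) obtain asymptotic validity for more general laws. Glynn and Juneja (2015) show that selecting the best mean is impossible without restricting the tails. Agrawal et al. (2020) give asymptotically optimal procedures under a known moment bound.

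**Heavy-tailed means.** At a fixed sample size, Catoni (2012) obtains the optimal sub-Gaussian constant with known variance. Lee and Valiant (2022) obtain it, up to a factor $1+o(1)$, with unknown variance. See also Devroye et al. (2016) and van Parys and Zwart (2026). An error bound that depends on the unknown $\sigma$ does not by itself give a stopping rule. The confidence sequences of Wang and Ramdas (2023) and of Ramdas and Martinez-Taboada (2026) need a known moment or tail bound. Hammouda et al. (2026) study when intervals of sub-Gaussian length can be computed with unknown variance.

**Empirical likelihood.** We use the empirical likelihood statistic for a nonnegative mean, known in the bandit literature as $\mathrm{KL}_{\inf}$ (Owen, 1988; Honda and Takemura, 2010). Ming et al. (2026) proved the conjecture of Wang and Zhao (2003) that its tail bound needs no prefactor. This is our main probabilistic ingredient.

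We know of no earlier work that determines the optimal sequential cost of ranking when no bound on any moment is available.

### 3.2 The building blocks of BarStop

#### 3.2.1 Maximizing a likelihood ratio

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent real random variables. For $\lambda$ in an interval, let $f_\lambda:\mathbb R\to[0,\infty)$ be nondecreasing, with $f_\lambda(y)$ continuous in $\lambda$. Suppose that, for all $s$ and $y$, $\mathbb E f_\lambda(Y_s)=1$ and $\mathbb E[f_\lambda(Y_s)\mathbf 1\{Y_s>y\}]$ is nondecreasing in $\lambda$. Then, for every $x>0$,*
$$\mathbb P\Big(\sup_\lambda\prod_{s=1}^nf_\lambda(Y_s)>x\Big)\le\frac1x .$$

For nonnegative variables of mean one and $f_\lambda(y)=1-\lambda+\lambda y_+$, this is due to Ming et al. (2026). Theorem 3 needs a nonlinear family, so we include a proof. It adapts their observation that first-passage events are monotone.

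#### 3.2.2 Bounds for the two ends of a bar

For scores $x_1,\dots,x_n$, a point $t\in\mathbb R$ and a level $c\ge0$, define
$$V(t,c)=\sup_{\nu\ge0}\Big\{e^{-c}\prod_{s=1}^n\big((x_s-t)^2+\nu\big)^{1/n}-\nu\Big\}\in[0,\infty).\tag{1}$$
This is the empirical likelihood lower bound for $\mathbb E(X-t)^2$.

The ends of a bar can be recovered from these second moments. By the Cauchy–Schwarz inequality,
$$\mu+\delta\sigma=\min_t\Big\{t+e^{h/2}\sqrt{\sigma^2+(\mu-t)^2}\Big\},\tag{2}$$
and the minimum is attained at $t=\mu-\sigma/\delta$. We therefore set
$$\underline b(c)=\inf_t\big\{t+e^{h/2}\sqrt{V(t,c)}\big\},\qquad \overline a(c)=\sup_t\big\{t-e^{h/2}\sqrt{V(t,c)}\big\}.\tag{3}$$
For a bar $[a,b]$, the statistic $\underline b$ is a *lower* confidence bound on the *upper* end $b$. Likewise, $\overline a$ is an upper confidence bound on the lower end $a$. Either may be infinite when $c$ is large.

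The next lemma holds for every data set.

**Lemma 2 (crossing).** *The function $\underline b$ is nonincreasing in $c$, and $\overline a$ is nondecreasing. Let $\bar x$ be the sample mean and $\hat\sigma^2=\frac1n\sum_s(x_s-\bar x)^2$. Then $\overline a(0)=\bar x-\delta\hat\sigma$ and $\underline b(0)=\bar x+\delta\hat\sigma$. Moreover,*
$$\overline a(c')\le\underline b(c)\qquad\text{whenever } c,c'\ge0 \text{ and } c+c'\le h .\tag{4}$$

Inequality (4) is a dual counterpart of Nishiyama's (2020) lower bound on the Hellinger distance between laws with given means and variances. We prove it directly.

#### 3.2.3 An interval that meets the bar

By (4), $\overline a(h/2)\le\underline b(h/2)$, and both are finite. Let $\tilde\mu$ be their midpoint. For $c\ge h/2$, define
$$J(c)=\big[\min\{\underline b(c),\tilde\mu\},\ \max\{\overline a(c),\tilde\mu\}\big].\tag{5}$$
This interval need not cover the mean. To rank correctly, we only need it to meet the bar. To stop early, we need it to fit inside the bar.

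**Proposition 1.** *Suppose that the $n$ scores are i.i.d. with finite variance and bar $I=[a,b]$.*

1. *For $c\ge0$, we have $\mathbb P(\underline b(c)>b)\le e^{-nc}$ and $\mathbb P(\overline a(c)<a)\le e^{-nc}$.*
2. *For $c\ge h/2$,*
$$\mathbb P\big(J(c)\cap I=\emptyset\big)\le2e^{-nc},\qquad \mathbb P\big(J(c)\not\subset I\big)\le2e^{-n(h-c)}.$$
3. *We have $J(h/2)=\{\tilde\mu\}$, and $J(c)\subset[\bar x-\delta\hat\sigma,\ \bar x+\delta\hat\sigma]$ for $h/2\le c\le h$.*

The two exponents in part 2 add up to $h$, which explains the factor two. A non-adaptive design must always conclude, so it takes $c=h/2$. It then uses the estimator $\tilde\mu$, whose exponent $h/2\sim\delta^2/2$ agrees for small $\delta$ with the constant of Catoni and of Lee and Valiant. A sequential design can take $c$ close to $h$, because an interval that is too wide only causes a delay.

**Corollary 1 (Cantelli's inequality for $n$ observations).** *For i.i.d. scores with finite variance, every $n\ge1$ and every $\delta>0$,*
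$$\mathbb P\big(\bar X_n-\mu>\delta(\sigma+\hat\sigma_n)\big)\le(1+\delta^2)^{-n}.$$
*For each $n$ and $\delta$, the right-hand side is the supremum of the left-hand side over all such laws.*

The case $n=1$ is Cantelli's inequality.

Summing over $n$, over the agents and over both directions gives a rule that can be applied by eye. With probability at least $1-\alpha$, every empirical bar based on at least $\log(2L/(\alpha\rho^2))/h$ runs meets its true bar. On that event, two disjoint empirical bars never reverse the order of two disjoint true bars, however often one looks.

## 4 BarStop: adaptive stopping under finite variance

*Definition of the interims.* Let
$$N=\Big\lceil\frac1h\Big\rceil,\qquad n_1=\Big\lceil\frac{\log(8L/\alpha)}h\Big\rceil,\qquad n_{\max}=\Big\lceil\frac{2\log(4L/\alpha)}h\Big\rceil .$$
At its $k$-th interim, an agent has been run $n_k=\min\{n_1+(k-1)N,\ n_{\max}\}$ times. Let $K$ be the first index with $n_K=n_{\max}$.

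*Definition of the levels.* For $k<K$, let
$$\alpha_k=\frac{\alpha}{4Lk(k+1)},\qquad c_k=\frac{\log(1/\alpha_k)}{n_k}.$$
Since $n_k<2\log(4L/\alpha)/h$, we have $c_k>h/2$. Set $c_K=h/2$. Let $J_{i,k}$ be the interval $J(c_k)$ computed from the first $n_k$ scores of agent $i$.

> **Algorithm 1 (BarStop).**
> 1. Run each agent $n_1$ times, and set $k_i=1$ for all $i$.
> 2. While there are $i\ne j$ with $J_{i,k_i}\cap J_{j,k_j}\neq\emptyset$ and $\min\{k_i,k_j\}<K$, choose one such pair. Move each of its members that is not yet at interim $K$ to its next interim.
> 3. Sort the agents by their current values of $\tilde\mu$, breaking ties arbitrarily.

Pairs are treated one at a time so that a single wide interval does not force every agent to be run again.

### 4.1 Theoretical guarantees of BarStop

**Theorem 1 (correctness and cost).** *BarStop is $(\delta,\alpha)$-correct, and it runs each agent at most $n_{\max}$ times. It stops after the first interim whenever the empirical bars are pairwise disjoint at that point. On every instance with $m$ overlapping agents,*
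$$\mathbb E T\le\frac{(L+m)\Lambda+20L}{h}+18L .$$

The proof is in Appendix C.

**Theorem 2 (lower bounds).** *Consider any $(\delta,\alpha)$-correct procedure.*

**(a)** *On every instance, for every agent $i$ and every $n\ge0$,*
$$\mathbb P(T_i\le n)\le2\alpha(1+\delta^2)^n,\qquad\text{and}\qquad \mathbb E T_i\ge\frac{\log(1/(2\alpha))-1}{h}.$$

**(b)** *There is a separated instance on which $\mathbb E T\ge L\big((1-\alpha)\Lambda-4\big)/h$.*

**(c)** *If the procedure is non-adaptive, then*
$$\frac TL\ge\frac{2\Lambda-2\log\big(16\pi(1+\Lambda)\big)}{h}-1 .$$
*This holds even if correctness is required only on separated instances.*

**(d)** *Fix $L$, $\delta$ and $2\le m\le L$. There is an instance with $m$ overlapping agents on which $\mathbb E T\ge(L+m-1-o(1))\log(1/\alpha)/h$ as $\alpha\to0$.*

The proof is in Appendix D.

*The value of adaptivity.* By Proposition 1, running every agent $n_{\max}$ times and sorting by $\tilde\mu$ is $(\delta,\alpha)$-correct. Combining this with the two theorems gives the following.

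**Corollary 2.** *Fix $\delta$ and let $\alpha\to0$. Among $(\delta,\alpha)$-correct procedures, the smallest worst-case value of $\mathbb ET$ over separated instances is $(1+o(1))L\Lambda/h$. Among non-adaptive ones, it is $(2+o(1))L\Lambda/h$. Both statements are uniform in $L$.*

*Large gaps do not help.* With Gaussian scores of known variance, a sequential test stops sooner when the gap is larger. Part (a) rules this out here to first order, even for deterministic agents whose scores are far apart. On each separated instance, the expected cost of BarStop exceeds that of any correct procedure by at most $L(\log L+22)/h+18L$. This excess depends neither on the instance nor on $\alpha$.

*Overlapping agents.* Part (d) shows that the coefficient $L+m$ in Theorem 1 cannot be lowered below $L+m-1$.

### 4.2 Power and early acceptance for tests of equality

We now turn to the hypotheses considered by AdaStop, namely $P_i=P_j$ for $C$ given pairs. In this subsection, $N$ and $K$ are free design parameters, and interim $k$ uses $kN$ runs of each agent in an undecided pair. For $\beta\in(0,1)$, put
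$$x_\alpha=\log\frac{2CK}\alpha,\qquad x_\beta=\log\frac K\beta,\qquad \rho_k=\sqrt{\frac2{kN}}\,\big(\sqrt{x_\alpha}+\sqrt{x_\beta}\big).$$
When $\rho_k<1$, let $\delta_k=\rho_k/\sqrt{1-\rho_k^2}$.

For a given pair, form the run-by-run differences of the first $kN$ scores. Compute (3) from these differences, with $c=x_\beta/(kN)$ and with a parameter $\delta'$ in place of $\delta$. Call the pair *$\delta'$-large* if $\overline a(c)>0$ or $\underline b(c)<0$.

> **Algorithm 2.** At interim $k$, treat each undecided pair as follows.
> 1. Reject equality if $\rho_k<1$ and the pair is $\delta_k$-large.
> 2. Otherwise, accept if $k=K$ or if the pair is not $\delta$-large.

**Theorem 3.** *Assume finite variances, write $s_{ij}=(\sigma_i^2+\sigma_j^2)^{1/2}$, and suppose that*
$$NK\ge2\,(1+\delta^{-2})\big(\sqrt{x_\alpha}+\sqrt{x_\beta}\big)^2.\tag{6}$$

**(a)** *The probability that Algorithm 2 rejects any true hypothesis is at most $\alpha$.*

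**(b)** *A pair with $|\mu_i-\mu_j|>\delta s_{ij}$ is accepted, early or not, with probability at most $\beta$.*

**(c)** *If $\rho_k<1$ and $|\mu_i-\mu_j|>\delta_ks_{ij}$, the pair is undecided after interim $k$ with probability at most $\beta/K$. If $P_i=P_j$, this probability is at most $2\exp\big(-(\rho\sqrt{kN/2}-\sqrt{x_\beta})_+^2\big)$.*

The proof is in Appendix E.

*Sharpness.* For Gaussian scores with a known common variance, the Neyman–Pearson lemma shows that (a) and (b) require a budget of $(z_{1-\alpha}+z_{1-\beta})^2/\delta^2$ runs per agent when $\beta\le1/2$. For fixed $C$ and $K$, this is asymptotically equivalent to the right-hand side of (6) as $\alpha,\beta,\delta\to0$. In that limit, allowing all finite-variance laws costs nothing to first order.

*Interpretation.* An early rejection by Algorithm 2 shows that two laws differ. A claim about the order of their means is subject to Theorem 2(a).

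## 5 Numerical illustration

Table 1 evaluates the formulas at $\alpha=0.05$; no simulation is involved. The last column is $\lceil\log(1/(2\alpha))/h\rceil$. By Theorem 2(a), no correct procedure can be certain to use fewer runs of any agent, on any instance.

| $\delta$ | $n_1$, $L=2$ | $n_{\max}$, $L=2$ | $n_1$, $L=4$ | $n_{\max}$, $L=4$ | Lower bound |
|---|---|---|---|---|---|
| 0.5 | 26 | 46 | 29 | 52 | 11 |
| 1 | 9 | 15 | 10 | 17 | 4 |
| 2 | 4 | 7 | 5 | 8 | 2 |

*Table 1: Runs per agent at the first and last interims of BarStop.*

Four agents can thus be ranked with $\delta=1$ using between 10 and 17 runs each, whatever their finite-variance score distributions. Conversely, a study limited to five runs per agent can be $(\delta,0.05)$-correct only if $(1+\delta^2)^5\ge10$, which forces $\delta>0.76$.

## 6 Conclusion and future work

Finite variance is enough for a non-asymptotic sequential ranking, provided that gaps are measured in standard deviations. On separated instances and for small $\alpha$, the cost is the time needed to rule out an unseen outcome of probability $\delta^2/(1+\delta^2)$. Up to lower-order terms, BarStop needs nothing more.

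Three questions remain. The first is to narrow the gap between the bounds at conventional levels. The second is to find the optimal cost of each instance with overlapping bars. The third is to compare agents across several tasks.

## References

- R. Agarwal, M. Schwarzer, P. S. Castro, A. Courville and M. G. Bellemare (2021). Deep reinforcement learning at the edge of the statistical precipice. *NeurIPS*.
- S. Agrawal, S. Juneja and P. Glynn (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- R. E. Bechhofer (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
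- C. Colas, O. Sigaud and P.-Y. Oudeyer (2018). How many random seeds? Statistical power analysis in deep reinforcement learning experiments. arXiv:1806.08295.
- L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
- J. Dong and Y. Zhu (2017). Three asymptotic regimes for ranking and selection with general sample distributions. arXiv:1705.05999.
- B. Efron (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.
- P. Glynn and S. Juneja (2015). Selecting the best system and multi-armed bandits. arXiv:1507.04564.
- I. Hammouda, S. Minsker and M. Ndaoud (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- L. J. Hong, W. Fan and J. Luo (2021). Review on ranking and selection: a new perspective. arXiv:2008.00249.
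- J. C. H. Lee and P. Valiant (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of FOCS 2021*.
- T. Mathieu, R. Della Vecchia, A. Shilova, M. Medeiros Centa, H. Kohler, O.-A. Maillard and P. Preux (2024). AdaStop: adaptive statistical testing for sound comparisons of Deep RL agents. *TMLR*. arXiv:2306.10882.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- T. Nishiyama (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.
- A. B. Owen (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75.
- A. Ramdas and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
- B. P. G. van Parys and B. Zwart (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
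- H. Wang and A. Ramdas (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163.
- W. Wang and L. H. Zhao (2003). Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference* 110.

## A Index of notation

- $h=\log(1+\delta^2)$, $\rho^2=1-e^{-h}$ and $\Lambda=\log(L/\alpha)$.
- $I_i$: the bar of agent $i$.
- $m$: the number of overlapping agents.
- $T_i$ and $T$: the number of runs of agent $i$, and their total.
- $V$, $\overline a$, $\underline b$ and $J$: the statistics defined in (1), (3) and (5).
- $\tilde\mu$: the midpoint of $\overline a(h/2)$ and $\underline b(h/2)$.
- $\mathrm D_x$: the point mass at $x$.

In the proofs, each agent has an infinite sequence of scores drawn in advance, which a procedure reads in order. Statistics at interims that are never reached are therefore well defined.

## B Proofs for Section 3

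### B.1 Proof of Lemma 1

Fix a grid $\lambda_1<\dots<\lambda_p$. Let $Q_g$ be the law with density $\prod_sf_{\lambda_g}(y_s)$ with respect to the law of $(Y_1,\dots,Y_n)$. It is a product probability measure, and its marginals are stochastically nondecreasing in $g$. Let $E_0=\emptyset$ and
$$E_g=\Big\{y\in\mathbb R^n:\ \max_{g'\le g}\prod_sf_{\lambda_{g'}}(y_s)>x\Big\}.$$
Each $E_g$ is an increasing subset of $\mathbb R^n$. Coupling the marginals by their quantiles gives $Q_g(E_{g-1})\ge Q_{g-1}(E_{g-1})$ for $g\ge2$.

The density of $Q_g$ exceeds $x$ on $E_g\setminus E_{g-1}$. With the convention $Q_0(E_0)=0$, it follows that
$$x\,\mathbb P(E_g\setminus E_{g-1})\le Q_g(E_g)-Q_g(E_{g-1})\le Q_g(E_g)-Q_{g-1}(E_{g-1}).$$
Summing over $g$ gives $x\,\mathbb P(E_p)\le1$. Let the grids increase to a dense set, and use continuity in $\lambda$. ∎

### B.2 Proof of Lemma 2

The monotonicity claims hold because $V$ is nonincreasing in $c$.

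By the arithmetic–geometric mean inequality, $V(t,0)\le\frac1n\sum_s(x_s-t)^2$. Letting $\nu\to\infty$ in (1) gives equality. Thus $V(t,0)=\hat\sigma^2+(\bar x-t)^2$, and (2) gives $\underline b(0)=\bar x+\delta\hat\sigma$. Negating the data turns $\underline b$ into $-\overline a$, which gives the value of $\overline a(0)$.

To prove (4), fix $t,t'$ and write $V=V(t,c)$ and $V'=V(t',c')$. For all $x\in\mathbb R$ and $\nu>0$, the Cauchy–Schwarz inequality gives
$$\big((x-t)^2+\nu\big)\big(\nu+(x-t')^2\big)\ge\nu\big(|x-t|+|x-t'|\big)^2\ge\nu(t-t')^2 .$$
Take the geometric mean over the sample and use (1):
$$(V+\nu)(V'+\nu)\ge e^{-c-c'}\nu(t-t')^2\ge e^{-h}\nu(t-t')^2.$$
The infimum of $(V+\nu)(V'+\nu)/\nu$ over $\nu>0$ is $(\sqrt V+\sqrt{V'})^2$. Hence
$$t'-e^{h/2}\sqrt{V'}\le t+e^{h/2}\sqrt V .$$
Take the supremum over $t'$ and the infimum over $t$. ∎

### B.3 Proof of Proposition 1

*Part 1.* Let $t=\mu-\sigma/\delta$, $Y_s=(X_s-t)^2$ and $w=\mathbb EY_s$. By (2), $b=t+e^{h/2}\sqrt w$. So $\underline b(c)>b$ implies $V(t,c)>w$. If $w=0$, then $V(t,c)=0$ almost surely, and there is nothing to prove.

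If $w>0$, then $V(t,c)>w$ implies that, for some $\nu\ge0$,
$$\prod_s\frac{Y_s+\nu}{w+\nu}>e^{nc}.$$
The factors equal $f_\lambda(Y_s)$, where $f_\lambda(y)=1-\lambda+\lambda y_+/w$ and $\lambda=w/(w+\nu)\in[0,1]$. The slope of $\mathbb E[f_\lambda(Y_s)\mathbf 1\{Y_s>y\}]$ in $\lambda$ is $\mathrm{Cov}(Y_s,\mathbf 1\{Y_s>y\})/w\ge0$. Lemma 1 therefore gives the bound $e^{-nc}$. The bound for $\overline a$ follows by negating the scores.

*Parts 2 and 3.* If $J(c)$ misses $[a,b]$, then $\underline b(c)>b$ or $\overline a(c)<a$. This proves the first bound of part 2. The second bound is trivial for $c>h$.

Suppose that $h/2\le c\le h$, and put $c'=h-c\le h/2$. By Lemma 2,
$$\underline b(c)\ge\overline a(c')\qquad\text{and}\qquad\tilde\mu\ge\overline a(h/2)\ge\overline a(c').$$
In the same way, both $\overline a(c)$ and $\tilde\mu$ are at most $\underline b(c')$. Therefore
$$J(c)\subset[\overline a(c'),\underline b(c')]\subset[\overline a(0),\underline b(0)] .$$
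By part 1, the middle interval is contained in $[a,b]$ with probability at least $1-2e^{-nc'}$. The last interval is the empirical bar. Finally, $\overline a(h/2)\le\tilde\mu\le\underline b(h/2)$ gives $J(h/2)=\{\tilde\mu\}$. ∎

### B.4 Proof of Corollary 1

By Lemma 2, $\bar X_n-\delta\hat\sigma_n=\overline a(0)\le\underline b(h)$. Apply part 1 of Proposition 1 with $c=h$.

For sharpness, take Bernoulli scores with parameter $p<e^{-h}$. Then $\delta^2p<1-p$, so $\mu+\delta\sigma=p+\delta\sqrt{p(1-p)}<1$. The event occurs whenever all the scores equal 1, which has probability $p^n$. Let $p\uparrow e^{-h}$. ∎

## C Proof of Theorem 1

Each iteration advances at least one agent, so the algorithm stops, with $T_i\le n_{\max}$. Since $h/2\le c_1\le h$, the claim about the first interim follows from part 3 of Proposition 1.

**Correctness.** We have $e^{-n_Kh/2}\le\alpha/(4L)$ and $\sum_k\alpha_k\le\alpha/(4L)$. By Proposition 1, the probability that some $J_{i,k}$ misses $I_i$ is at most
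$$2L\Big(\frac\alpha{4L}+\frac\alpha{4L}\Big)=\alpha .$$
Suppose that this does not happen, and let $I_i$ lie strictly to the left of $I_j$. The final intervals of $i$ and $j$ then contain points $p_i\in I_i$ and $p_j\in I_j$, and $p_i<p_j$.

At termination, any two intervals are either disjoint or equal to the same single point. Here they must be disjoint, with that of $i$ on the left. Each interval contains its own $\tilde\mu$, so $i$ is ranked below $j$.

**Cost.** Call $(i,k)$ *bad* if $J_{i,k}\not\subset I_i$. Let $B$ count the bad pairs $(i,k)$ with $k<K$, and let $B'$ count those with $k=K$.

For $k<K$, we have $e^{-n_kh}\le e^{-(k-1)}\alpha/(8L)$. Proposition 1 then gives
$$\mathbb P\big((i,k)\text{ is bad}\big)\le\frac{2e^{-n_kh}}{\alpha_k}\le k(k+1)e^{-(k-1)} .$$
These terms sum to at most $2(1-e^{-1})^{-3}<8$. Hence
$$\mathbb EB\le8L,\qquad \mathbb EB'\le2Le^{-n_Kh/2}\le\alpha/2 .$$

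Consider an iteration in which an isolated agent $i$ advances, with partner $j$. Their bars are disjoint and their intervals meet, so at least one of the two is at a bad interim. There are two cases.

1. One of them is at a bad interim with index below $K$. That agent leaves this interim for good during the iteration. We charge the at most $2N$ runs of the iteration to that bad interim.
2. Otherwise $J_{i,k_i}\subset I_i$, agent $j$ is at interim $K$, and $(j,K)$ is bad. The single point of $J_{j,K}$ lies in $I_i$. For a given $j$, at most one isolated agent has a bar containing this point. So all such iterations with partner $j$ cost at most $n_{\max}$ runs in total.

Each overlapping agent is run at most $n_{\max}$ times. Therefore
$$T\le(L-m)n_1+m\,n_{\max}+2NB+n_{\max}B' .$$
Now $n_1\le(\Lambda+3)/h+1$, $n_{\max}\le(2\Lambda+3)/h+1$ and $N\le1/h+1$. Since $\alpha/(4L)\le1/16$, we also have $\alpha\log(4L/\alpha)\le L\log2$. It follows that $\alpha\,n_{\max}/2\le L/h+L$. Taking expectations,
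$$\mathbb ET\le\frac{(L+m)\Lambda+3L}h+L+16L\Big(\frac1h+1\Big)+\frac Lh+L ,$$
which is the stated bound. ∎

## D Proof of Theorem 2

Parts (a) and (b) quantify the contamination argument of Bahadur and Savage (1956). Fix $0<r<e^{-h}$ and a law $P$ with finite variance. As $R\to\infty$, the lower end of the bar of $rP+(1-r)\mathrm D_R$ is
$$R\big(1-r-\delta\sqrt{r(1-r)}\big)+o(R).\tag{7}$$
This tends to $+\infty$, because $\delta^2r<1-r$. With $\mathrm D_{-R}$ in place of $\mathrm D_R$, the whole bar moves to $-\infty$.

### D.1 Part (a)

Fix $j\ne i$ and an integer $n\ge0$. Replace $P_i$ by $rP_i+(1-r)\mathrm D_{-R}$, with $R$ so large that the new bar lies strictly to the left of $I_j$. Couple the two instances by replacing each score of agent $i$ by $-R$, independently with probability $1-r$.

With probability $r^n$, independently of the original execution, none of the first $n$ scores is replaced. The two executions then coincide on $\{T_i\le n\}$. Correctness on the modified instance gives
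$$r^n\,\mathbb P(T_i\le n,\ i\text{ is ranked above }j)\le\alpha .$$
Contamination at $+R$ gives the same bound for the opposite order. Add the two bounds and let $r\uparrow e^{-h}$. This proves the tail bound for integer $n$, and hence for real $n\ge0$.

With $n_0=\log(1/(2\alpha))/h$, we obtain
$$\mathbb ET_i\ge\int_0^{n_0}(1-2\alpha e^{xh})\,dx\ge n_0-\frac1h .\qquad∎$$

### D.2 Part (b)

**Construction.** Write $r=e^{-h'}$, where $h'>h$. Give agent $L$ the law $\mathrm D_0$. For $i<L$ and a *type* $g\ge0$, define
$$P_{i,0}=\mathrm D_i,\qquad P_{i,g}=rP_{i,g-1}+(1-r)\mathrm D_{(-1)^gR_{i,g}}\quad(g\ge1).$$
Choose the numbers $R_{i,g}$ successively, in increasing order of $g$ and then of $i$. By (7), we can make the bar of $P_{i,g}$ disjoint from all earlier bars, and place it strictly on the side of 0 given by $(-1)^g$.

Every choice of types then gives a separated instance. A correct ranking reveals the parity of each type, through the position of that agent relative to agent $L$.

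**Posterior error.** Draw the types independently, giving type $g$ probability $2^{-g-1}$. The likelihood of the observed scores factorizes over the agents, and the sampling rule contributes a factor that does not depend on the types. So the types are independent under the posterior at the stopping time.

Since $P_{i,g+1}\ge rP_{i,g}$, the posterior weights of agent $i$ satisfy $w_{g+1}\ge\frac12r^{T_i}w_g$. Each parity therefore has at least $\frac12r^{T_i}$ times the posterior probability of the other. Hence each has posterior probability at least $r^{T_i}/3$.

The posterior probability that the output is correct is thus at most $e^{-Y}$, where $Y=\frac13\sum_{i<L}r^{T_i}$. Correctness gives $\mathbb E[1-e^{-Y}]\le\alpha$. By Markov's inequality and the bound $1-e^{-v}\ge v/(1+v)$,
$$\mathbb P(Y\ge\alpha e^x)\le\alpha+e^{-x}.$$

**Conclusion.** Put $S=\frac{h'}{L-1}\sum_{i<L}T_i$ and $A=\log\frac{L-1}{3\alpha}$. By convexity, $Y\ge\alpha e^{A-S}$. So $\mathbb P(S\le A-x)\le\alpha+e^{-x}$. Integrating over $x\in[0,A]$ gives
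$$\mathbb ES\ge(1-\alpha)A-1,$$
and this is trivial if $A\le0$.

Apply (a) to agent $L$, and use $A\ge\Lambda-\log6$. As $h'\downarrow h$, the resulting lower bound on $h\,\mathbb ET$, averaged over the types, has a limit of at least
$$(L-1)\big((1-\alpha)\Lambda-\log6-1\big)+\Lambda-\log(2L)-1>L\big((1-\alpha)\Lambda-4\big).$$
For $h'$ close enough to $h$, some choice of types therefore satisfies the claim. ∎

### D.3 Part (c)

A *coin of bias* $p$ takes the values $\pm1$ and has mean $p$. Its bar excludes 0 exactly when $|p|>\rho$. For $0<\rho'<1$, put $h'=-\log(1-\rho'^2)$ and $y'=\operatorname{artanh}\rho'$. Under bias $\pm\rho'$, a sequence of $n$ tosses with sum $S$ has probability
$$2^{-n}e^{-nh'/2\pm y'S}.\tag{8}$$

**Reduction to coins.** Give the law $\mathrm D_0$ to an agent with the most runs, say agent $L$. Let each agent $i<L$ return $R_i$ times a coin of bias $\pm\rho'$, where $\rho'>\rho$ and the signs are uniform and independent. If the $R_i>0$ increase fast enough, all these instances are separated.

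A correct ranking identifies all the signs. Let $\varepsilon(n)$ be the Bayes error for one sign from $n$ tosses. Then $\prod_{i<L}(1-\varepsilon(T_i))\ge1-\alpha$, and so
$$\sum_{i<L}\varepsilon(T_i)\le-\log(1-\alpha)\le2\alpha.\tag{9}$$
By continuity, (9) also holds at $\rho'=\rho$, which we now assume.

**The error for one coin.** Let $y=\operatorname{artanh}\rho$. Then $y=h/2+\log(1+\rho)\le h/2+\sqrt h$. Let $S_n$ be a sum of $n$ fair signs, and let $Z$ be a standard Cauchy variable. By (8),
$$\varepsilon(n)=\tfrac12e^{-nh/2}\,\mathbb Ee^{-y|S_n|}=\tfrac12e^{-nh/2}\,\mathbb E\cos^n(yZ).$$
For even $n\ge2$, the function $\cos^n\xi$ is nonnegative, and it is at least $1/2$ when $|\xi|\le n^{-1/2}$. Using $\arctan v\ge v/(1+v)$ and $y\sqrt n\le nh/2+\sqrt{nh}\le1+nh$, we get
$$\mathbb E\cos^n(yZ)\ge\frac1\pi\arctan\frac1{y\sqrt n}\ge\frac1{\pi(1+y\sqrt n)}\ge\frac1{\pi(2+nh)} .$$
The final bound also holds for $n=0$. Since $\varepsilon$ is nonincreasing, for every $n$ we have
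$$\varepsilon(n)\ge F\big((n+1)h\big),\qquad F(x)=\frac{e^{-x/2}}{2\pi(2+x)} .$$

**Conclusion.** The function $F$ is convex and decreasing, and the average of $T_1,\dots,T_{L-1}$ is at most $T/L$. With $x=(T/L+1)h$, inequality (9) gives
$$F(x)\le\frac{2\alpha}{L-1}\le4e^{-\Lambda}.$$
If $x>2\Lambda$, the claim holds. Otherwise $e^{-x/2}\le16\pi(1+\Lambda)e^{-\Lambda}$, which is the claim. ∎

### D.4 Part (d)

Take one agent with law $\mathrm D_0$, $m-1$ fair coins, and $L-m$ distinct point masses outside $[-\delta,\delta]$. Exactly $m$ agents are overlapping.

Fix a coin $i$ and $\rho'\in(\rho,1)$. Ranking $i$ above the first agent would be an error under bias $-\rho'$. Ranking it below would be an error under bias $+\rho'$. On $\{T_i\le n\}$, the execution depends on agent $i$ only through its first $n$ tosses.

For a fair coin, Chebyshev's inequality gives $\mathbb P(|S_n|>n^{2/3})\le n^{-1/3}$. On the complementary event, change measure by (8). This gives
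$$\mathbb P(T_i\le n)\le n^{-1/3}+2\alpha\exp\big(nh'/2+y'n^{2/3}\big).$$
For fixed $\eta\in(0,2)$ and $n=\lfloor(2-\eta)\log(1/\alpha)/h'\rfloor$, the right-hand side tends to 0 with $\alpha$. Letting $\eta\downarrow0$ and $\rho'\downarrow\rho$ shows that each coin needs $(2-o(1))\log(1/\alpha)/h$ runs in expectation. Apply (a) to the other $L-m+1$ agents. ∎

## E Proof of Theorem 3

If $P_i=P_j$, the differences of scores are symmetric about 0. The next lemma controls $\overline a$ in that case. As in Efron (1969), we condition on absolute values. The function $\psi$ in the proof plays the role of the influence function of Catoni (2012).

**Lemma 3.** *Let $\overline a$ be computed from independent variables $X_1,\dots,X_n$, each symmetric about 0. For $0<c<\rho^2/2$,*
$$\mathbb P\big(\overline a(c)>0\big)\le\exp\Big(-n\big(\rho/\sqrt2-\sqrt c\big)^2\Big).$$

*Proof.* Fix $\theta>0$. Put $\kappa=\theta/(1+\theta)$, $\gamma=1-\kappa$ and
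$$q(v)=1-\kappa v+\frac\kappa2v^2=\frac\kappa2\Big((v-1)^2+\frac{2-\kappa}\kappa\Big)>0 .$$

**Step 1: a scalar inequality.** We claim that, for all $v$,
$$q(v)^{-1/\theta}+q(-v)^{-1/\theta}\le2.\tag{10}$$
For $|z|<1$, let
$$\varphi(z)=\Big(\frac{(1+z)^\gamma+(1-z)^\gamma}2\Big)^{1/\gamma}.$$
For $z=\tanh y\ge0$, differentiation gives
$$-\varphi'(z)=\cosh(\gamma y)^{\kappa/\gamma}\sinh(\kappa y)\ge\kappa y\ge\kappa z .$$
Since $\varphi$ is even and $\varphi(0)=1$, we have $\varphi(z)\le1-\kappa z^2/2$.

Choose $z\in(-1,1)$ and $A>0$ such that $1\pm z=A\,q(\pm v)^{-1-1/\theta}$. Let $H$ be half the left-hand side of (10). Because $\gamma(1+1/\theta)=1/\theta$, we have $\varphi(z)=AH^{1+\theta}$. On the other hand,
$$AH=\frac{(1+z)q(v)+(1-z)q(-v)}2=1-\kappa vz+\frac\kappa2v^2\ge1-\frac\kappa2z^2\ge\varphi(z).$$
Thus $H\ge H^{1+\theta}$. So $H\le1$, which is (10).

**Step 2: a monotone family.** Define
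$$\psi(v)=\operatorname{sign}(v)\big(1-q(-|v|)^{-1/\theta}\big).$$
This function is odd, continuous and nondecreasing, with values in $(-1,1)$. We have $1+\psi(v)\ge q(v)^{-1/\theta}$: this is an equality for $v\le0$, and it follows from (10) for $v>0$.

Condition on $|X_1|,\dots,|X_n|$, and let $f_\lambda(x)=1+\psi(\lambda x)$ for $\lambda>0$. Each $f_\lambda(X_s)$ has conditional mean one. When $X_s\ne0$, the tilted probability of the positive value is $(1+\psi(\lambda|X_s|))/2$, which is nondecreasing in $\lambda$. Lemma 1 therefore applies to the conditional law.

**Step 3: conclusion.** If $\overline a(c)>0$, there is $t>0$ with $V(t,c)<(1-\rho^2)t^2$. Take $\nu=t^2(2-\kappa)/\kappa$ in (1), and multiply by $\kappa/(2t^2)$. This gives
$$\prod_sq(X_s/t)^{1/n}<e^c\big(1-\kappa\rho^2/2\big)\le e^{c-\kappa\rho^2/2}.$$
Hence
$$\sup_\lambda\prod_sf_\lambda(X_s)>\exp\Big(n\Big(\frac{\rho^2}{2(1+\theta)}-\frac c\theta\Big)\Big).$$
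For $\theta=\sqrt c/(\rho/\sqrt2-\sqrt c)$, the exponent equals $n(\rho/\sqrt2-\sqrt c)^2$. Apply Lemma 1 and remove the conditioning. ∎

*Proof of Theorem 3.* We use two bounds. Both hold at any interim $k$ and for any $\delta'>0$, with $\rho'=\delta'/\sqrt{1+\delta'^2}$.

First, suppose that $P_i=P_j$. Apply Lemma 3 to the differences and to their negatives:
$$\mathbb P(\text{the pair is }\delta'\text{-large})\le2\exp\Big(-\big(\rho'\sqrt{kN/2}-\sqrt{x_\beta}\big)_+^2\Big).\tag{11}$$

Second, suppose that $|\mu_i-\mu_j|>\delta's_{ij}$. The bar of the differences, with parameter $\delta'$, then excludes 0. Part 1 of Proposition 1 gives
$$\mathbb P(\text{the pair is not }\delta'\text{-large})\le e^{-x_\beta}=\beta/K.\tag{12}$$

**(a)** For $\delta'=\delta_k$, the bound in (11) equals $2e^{-x_\alpha}=\alpha/(CK)$. Sum over the pairs and the interims.

**(b)** Condition (6) says that $\rho_K\le\rho$, so $\delta_K$ is defined and $\delta_K\le\delta$. A pair accepted at an interim $k<K$ is not $\delta$-large there. A pair accepted at interim $K$ is not $\delta_K$-large. By (12), each of these $K$ events has probability at most $\beta/K$.

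**(c)** A pair that is undecided after interim $k$ is $\delta$-large there. If $\rho_k<1$, it is also not $\delta_k$-large. Apply (12) with $\delta'=\delta_k$ for the first claim, and (11) with $\delta'=\delta$ for the second. ∎
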